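\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PW}{\mathrm{PW}}
\newcommand{\gelu}{\mathrm{GELU}}
\newcommand{\Score}{\mathrm{Score}}
\newcommand{\Mix}{\mathrm{Mix}}
\newcommand{\mean}{\mathrm{mean}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ps}{\Phi_{\mathrm{strict}}}

\title{\sffamily\bfseries Product-Free Transformers on One Curve:
Short Proofs of Exact Compilation and of Its Pointwise Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer block can run without multiplying two activations, but not for free. Salishev, Volkovich and Granichin showed that it compiles exactly into affine maps, routing and scalar functions. They also showed that any such graph needs $N^2$ scalar function evaluations for $QK^\top$ and $Nd$ for $PV$, where $N$ is the number of tokens and $d$ the head dimension. Their lower bound rests on four lemmas about dense sets, quotient spaces and quadratic forms. We prove it in full by one direct count. On inputs made of powers of a single integer $t$, the outputs are further, distinct powers of $t$, and each adds a dimension that a scalar function must supply. The same count covers integer inputs, softmax weights and selected scores. We also derive exact compilation from three scalar identities, with no comparison and a smaller softmax graph.
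\end{abstract}

\section{Introduction}

Attention~\cite{vaswani} multiplies matrices that both depend on the input. A plain neural network has no such operation. Salishev, Volkovich and Granichin~\cite{svg} proved two theorems about this difference: the products can be removed exactly, and removing them forces many evaluations of scalar functions.

The second theorem allows arbitrary scalar functions and data-dependent routing. The inputs that share one routing may then contain no open set. The proof in~\cite{svg} deals with this topologically. It finds a set with fixed routing that is dense in a ball, and extends polynomial identities from that set to the whole space.

We show that a suitable choice of inputs makes the topology unnecessary. We reprove both theorems under their original hypotheses.

\emph{Exact compilation.} The square gives products, the inverse square root then gives reciprocals, and the reciprocal of a sigmoid gives the exponential. These operations and GELU evaluate every formula in a block (Theorem~\ref{thm:strict}).

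\emph{The pointwise cost.} Multiply a column of powers of $t$ by a row of powers of $t$. For a $2\times2$ output, take the multiplication table
\[
\begin{array}{c|cc}
1 & t & t^2\\ \hline
t^3 & t^4 & t^5\\
t^6 & t^7 & t^8
\end{array}
\]
with the inputs and the constant $1$ on the border. The nine entries are linearly independent on every infinite set of values of $t$, and on some infinite set the routing is fixed. The border supplies five dimensions. Affine maps and fixed routing supply none, and each scalar evaluation supplies at most one. Four evaluations are therefore needed. A larger table proves Theorem~\ref{thm:lower}.

\emph{Related work.} The model and both theorems come from~\cite{svg}, whose proof of the lower bound is the only earlier one we know. We keep its observation that, under fixed routing, all values are affine in the inputs and the unary outputs. We also keep its formulas for products and reciprocals; forming products from squares is a standard device in neural network constructions~\cite{yarotsky}. Bounding the number of nonlinear gates by a dimension is classical in algebraic complexity~\cite{winograd,fiduccia,bcs}, and Spiizer gives a recent version for product and division gates~\cite[Lemma~C.1]{spiizer}. Restricting a computation to one branch is also standard~\cite{bcs}. Lin and Myrisiotis~\cite{lin} do so on nested open balls, to carry the Transformer bounds of Saha et al.~\cite{saha} to branching machines with continuous arithmetic gates. Replacing several variables by powers of one is Kronecker's substitution~\cite{kronecker,arnold}. Our use of it resembles the folklore proof that finitely many hyperplanes cannot cover $\R^D$, because each meets the moment curve $(t,t^2,\dots,t^D)$ in finitely many points.

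\emph{What is new.} We apply the substitution before fixing the routing. Any infinite set of parameters then suffices, and the pigeonhole principle provides one. Density, continuity, the quotient space and the multivariate identity theorem all drop out (Table~\ref{tab:compare}). The argument also needs exactness on far fewer inputs (Corollary~\ref{cor:restricted}). For exact compilation the gain is smaller, since the original proof is already elementary. One closure argument replaces the separate constructions, and a shorter formula for the exponential reduces the softmax graph.

\section{Results}
\subsection{Theory}

The definitions are those of~\cite{svg}, and Theorems~\ref{thm:strict} and~\ref{thm:lower} keep their numbers from that paper. The proofs follow in Methods.

\subsubsection{Graphs and transforms}

\begin{definition}[Product-free graph]
Let $\Phi$ be any set of scalar functions. A \emph{product-free graph over $\Phi$} is a finite acyclic graph in which each node is one of the following:
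\begin{enumerate}
\item an \emph{affine map} with coefficients independent of the input;
\item a \emph{unary map}, which applies some $\phi\in\Phi$ to each entry;
\item a \emph{routing node}, which copies, reshapes, permutes, concatenates, broadcasts or masks entries, or selects entries by comparing computed values (max, TopK, gather), with ties broken by a fixed rule.
\end{enumerate}
The \emph{pointwise work} $\PW$ counts the scalar evaluations of unary maps in one pass.
\end{definition}

A \emph{wire} is a scalar input of the graph or a scalar output of a node. The \emph{routing pattern} of an input lists the choices made by all routing nodes. Each node has finitely many choices, so a graph has finitely many patterns. Under a fixed pattern, each output of a routing node is either a copy of a fixed earlier wire or a constant, such as a mask value or an index.

\begin{definition}[Transformer block]
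\label{def:block}
A \emph{Transformer block} is a finite composition of fixed affine maps, including residual sums, and the transforms
\begin{align*}
\Score(Q,K)&=QK^\top/\sqrt d,
& \mathrm{LN}(x)&=\beta+\gamma\odot\frac{x-\mean(x)}{\sqrt{\Var(x)+\varepsilon}},\\
\Mix(P,V)&=PV,
& \mathrm{softmax}(s)_j&=\frac{e^{s_j}}{\sum_l e^{s_l}},\\
\mathrm{MLP}(x)&=A_2\,\gelu(A_1x+c_1)+c_2.
\end{align*}
Here $Q,K,V\in\R^{N\times d}$, $P\in\R^{N\times N}$ and $\Var(x)=\mean_i[(x_i-\mean(x))^2]$. The symbol $\odot$ is the entrywise product, and softmax acts on rows. The parameters $\beta,\gamma,A_1,A_2,c_1,c_2$ and $\varepsilon>0$ are fixed.
\end{definition}

\subsubsection{Three identities compile every block}

Write $\sigma(x)=1/(1+e^{-x})$ and $\Ps=\{(\cdot)^2,\ \sigma,\ (\cdot)^{-1/2},\ \gelu\}$.

\begin{theorem}[Exact compilation~\cite{svg}]
\label{thm:strict}
For each Transformer block, some product-free graph over $\Ps$ agrees with it on all inputs.
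\end{theorem}

The graph is built transform by transform and makes no comparison. If the model uses $x\,\sigma(1.702x)$ in place of GELU, then GELU can be dropped from $\Ps$. Softmax takes $5N^2+2N$ unary evaluations per head, against $8N^2+2N$ in~\cite{svg}.

\subsubsection{Each entry of a matrix product costs one evaluation}

\begin{theorem}[Pointwise lower bound~\cite{svg}]
\label{thm:lower}
Let $G$ be a product-free graph over an arbitrary set $\Phi$. If $G$ computes $\Score(Q,K)$ for all real $Q,K$, then $\PW(G)\ge N^2$. If $G$ computes $\Mix(P,V)$ for all real $P,V$, then $\PW(G)\ge Nd$.
\end{theorem}

Depth, width and coefficients are unrestricted. The functions in $\Phi$ may be discontinuous or nonmeasurable.

\begin{table}[ht]
\caption{\textbf{The two proofs of Theorem~\ref{thm:lower}.} Both use the linearity of affine nodes and fixed routing, which is Lemma~9 of~\cite{svg}.}
\label{tab:compare}
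\centering
\small
\begin{tabular}{p{2.6cm}p{6.6cm}p{5.2cm}}
\toprule
Step & Proof in~\cite{svg} & This proof\\
\midrule
Fix the routing & Nowhere dense sets yield a pattern that is dense in a ball (Lemma~8) & One pattern occurs infinitely often\\[3pt]
Count & Nonlinear rank, a dimension modulo affine functions (Lemma~10) & Size of a spanning set\\[3pt]
Independence & Continuity, the multivariate identity theorem and comparison of monomials (Lemma~11) & A nonzero polynomial in one variable has finitely many roots\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{The cost persists on restricted inputs}

\begin{corollary}[Restricted inputs]
\label{cor:restricted}
The following hold for product-free graphs over any $\Phi$.
\begin{enumerate}
\item[(i)] Both bounds of Theorem~\ref{thm:lower} hold if exactness is required only on integer matrices.
\item[(ii)] For $N\ge2$, the bound for $\Mix$ holds if exactness is required only when $P$ has positive entries and unit row sums.
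\item[(iii)] Fix a list $E$ of distinct pairs $(i,j)$. A graph that outputs the scores indexed by $E$ on a nonempty open set of inputs $(Q,K)$ has $\PW\ge|E|$.
\end{enumerate}
\end{corollary}

The input sets in (i) and (ii) are nowhere dense, so Lemmas~8 and~11 of~\cite{svg} do not apply to them as stated. The matrices in (ii) are exactly the outputs of unmasked softmax. Part (iii) with $|E|=Nk$ is the lower bound for selected scores in~\cite[Corollary~2]{svg}.

\section{Discussion}

The pointwise cost is already present in one column times one row. The proof of Theorem~\ref{thm:lower} sets all other entries to zero, which explains why the bound equals the number of outputs and ignores the inner dimension of the product.

All statements concern exact real arithmetic. In floating point, our formula for the exponential loses relative accuracy at very negative arguments. The graph of~\cite{svg}, which subtracts the row maximum and uses two sigmoids, may be the better implementation. We do not revisit the results of~\cite{svg} on graphs with products, tail-mass estimation or clustering, apart from the bound in Corollary~\ref{cor:restricted}(iii).

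\emph{Future work.} As in~\cite{svg}, the lower bound applies to graphs that output $\Score$ or $\Mix$. It would be useful to have a comparable bound, for arbitrary $\Phi$, on graphs that compute a whole head without forming its scores.

\section{Methods}

\subsection{Proof of Theorem~\ref{thm:strict}}

\begin{proof}
Call a real function of the input \emph{computable} if some product-free graph over $\Ps$ outputs it. The input coordinates are computable. We may place graphs side by side and append a node. Computable functions are therefore closed under affine combinations, squaring, $\sigma$ and GELU, and under $f\mapsto f^{-1/2}$ when $f$ is everywhere positive. The identities
\begin{equation}
\label{eq:identities}
fg=\frac{(f+g)^2-(f-g)^2}{4},\qquad
\frac1f=\bigl(f^{-1/2}\bigr)^2\quad(f>0),\qquad
e^f=\frac1{\sigma(-f)}-1
\end{equation}
give, in turn, closure under products, reciprocals of positive functions and exponentials. The third uses the second, since $\sigma>0$.

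Every formula of Definition~\ref{def:block} is built from these operations. Its only inverse square roots and reciprocals act on $\Var(x)+\varepsilon$ and $\sum_l e^{s_l}$, which are positive. So each transform sends computable inputs to computable outputs, and hence so does the block.
\end{proof}

The same closure covers $x\,\sigma(1.702x)$. It also covers a fixed attention mask: the softmax sum runs over the nonempty set of valid keys, and the other weights are the constant $0$.

To count the work of softmax, note that \eqref{eq:identities} spends three evaluations on an exponential, two on a reciprocal and two on a product. One head needs $N^2$ exponentials, $N$ reciprocals and $N^2$ products, for a total of $5N^2+2N$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Transposing and scaling need no unary evaluation. We may thus assume that $G$ computes a matrix product $XY$ with $m\times n$ output, where $(m,n)=(N,N)$ for $\Score$ and $(m,n)=(N,d)$ for $\Mix$. Put $u=\PW(G)$. We show that $u\ge mn$.

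For $t=1,2,3,\dots$, fill the first column of $X$ and the first row of $Y$ with
\begin{equation}
\label{eq:curve}
a_i=t^{(n+1)i}\quad(1\le i\le m),\qquad b_j=t^j\quad(1\le j\le n),
\end{equation}
respectively, and set all other entries to zero. The outputs are then $a_ib_j$. As $G$ has finitely many routing patterns, one pattern occurs for an infinite set $T$ of values of $t$.

Regard each wire as a function $T\to\R$, and let $y_1,\dots,y_u$ be the results of the unary evaluations. On $T$, every output of an affine or routing node is a fixed linear combination of $1$ and earlier wires. Hence every wire lies in
\begin{equation}
\label{eq:span}
W=\operatorname{span}\{1,\ a_1,\dots,a_m,\ b_1,\dots,b_n,\ y_1,\dots,y_u\}.
\end{equation}
In particular $W$ contains $1$, $a_i$, $b_j$ and the outputs $a_ib_j$. These are the powers $t^{(n+1)i+j}$ with $0\le i\le m$ and $0\le j\le n$. Their exponents are distinct, since $i$ and $j$ are the quotient and remainder on division by $n+1$. Distinct powers are linearly independent on $T$, since a nonzero polynomial has finitely many roots. Therefore
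\[
(m+1)(n+1)\le\dim W\le 1+m+n+u,
\]
which gives $u\ge mn$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:restricted}}

\begin{proof}
(i) The proof of Theorem~\ref{thm:lower} runs the graph only on integer matrices.

For (ii) and (iii), let $t$ range over an interval $(0,\delta)$, and again pass to an infinite subset with one routing pattern. Every wire lies in the space $W$ of~\eqref{eq:span} as long as every input is a fixed linear combination of $1$, the $a_i$ and the $b_j$.

(ii) Take $\delta=1$ and $(m,n)=(N,d)$ in~\eqref{eq:curve}. Put $P_{i1}=a_i$ and $P_{il}=(1-a_i)/(N-1)$ for $l\ge2$. Give $V$ the first row $(b_1,\dots,b_d)$ and zeros elsewhere. Then $P$ is positive with unit row sums, the inputs have the required form, and $(PV)_{ij}=a_ib_j$. The count in the proof of Theorem~\ref{thm:lower} is unchanged.

(iii) Take $m=n=N$ and a point $(Q^0,K^0)$ of the open set. Form $Q$ and $K$ by adding $a_i$ to $Q^0_{i1}$ and $b_j$ to $K^0_{j1}$. These inputs have the required form, and they stay in the open set if $\delta$ is small. Since
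\[
(QK^\top)_{ij}=\bigl(Q^0(K^0)^\top\bigr)_{ij}+K^0_{j1}\,a_i+Q^0_{i1}\,b_j+a_ib_j,
\]
the space $W$ contains $a_ib_j$ for each $(i,j)\in E$. It thus contains $1+2N+|E|$ distinct powers of $t$, while $\dim W\le1+2N+\PW$.
\end{proof}

\section{Data and code availability}
This work uses no data and no code.

\begin{thebibliography}{11}

\bibitem{vaswani}
Vaswani, A. et al. Attention is all you need. In \emph{Advances in Neural Information Processing Systems} \textbf{30} (2017).

\bibitem{svg}
Salishev, S., Volkovich, Z. \& Granichin, O. Transformers as generic deep neural networks: exact compilation, the cost of removing activation--activation products, and multi-agent attention clustering. arXiv:2610.28958 (2026).

\bibitem{yarotsky}
Yarotsky, D. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} \textbf{94}, 103--114 (2017).

\bibitem{winograd}
Winograd, S. On the number of multiplications necessary to compute certain functions. \emph{Commun. Pure Appl. Math.} \textbf{23}, 165--179 (1970).

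\bibitem{fiduccia}
Fiduccia, C. M. \emph{On the Algebraic Complexity of Matrix Multiplication}. Ph.D. thesis, Brown University (1973).

\bibitem{bcs}
B\"urgisser, P., Clausen, M. \& Shokrollahi, M. A. \emph{Algebraic Complexity Theory} (Springer, 1997).

\bibitem{spiizer}
Spiizer, Y. Partial homogenization and the structure of optimal algebraic algorithms. arXiv:2611.23622 (2026).

\bibitem{lin}
Lin, Y. \& Myrisiotis, D. Transformers are hard for machines, not only for circuits. arXiv:2612.33089 (2026).

\bibitem{saha}
Saha, B., Xu, Y., Ye, C. \& Yu, H. On the computational hardness of Transformers. arXiv:2603.11332 (2026).

\bibitem{kronecker}
Kronecker, L. Grundz\"uge einer arithmetischen Theorie der algebraischen Gr\"ossen. \emph{J. Reine Angew. Math.} \textbf{92}, 1--122 (1882).

\bibitem{arnold}
Arnold, A. \& Roche, D. S. Multivariate sparse interpolation using randomized Kronecker substitutions. arXiv:1401.6694 (2014).

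\end{thebibliography}
\end{document}
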